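# Sharp uniform rates for conditional quantile estimates of strongly mixing time series

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the model of Franke, Mwita and Wang, in which the quantile of $Y_t$ given the past is a function of a $d$-dimensional covariate. The series is stationary with strong mixing coefficients $O(k^{-a})$, $a>0$. Smoothness and positivity conditions are imposed only on the law of a single observation. For their kernel estimate, with a compactly supported Lipschitz kernel (of product form if $2a<d-1$), we determine the worst-case almost sure uniform rate as a function of $a$ and the bandwidth, up to logarithmic factors. For $s$-Hölder quantile functions we show that the minimax uniform rate in probability is exactly

$$(\log n/n)^{s/(2s+d)}+n^{-as/((a+1)(s+d))},$$

and that it is attained without knowledge of $a$. For $s=2$, the kernel estimate with its best deterministic bandwidth has the minimax exponent if and only if $a\le1$ or $a\ge d+1$.

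**Keywords:** conditional quantile, kernel estimate, minimax rate, strong mixing, uniform consistency

## 1 Introduction

Let $V_t=(X_t,Y_t)\in\mathbf R^d\times\mathbf R$, $t\in\mathbf Z$, be strictly stationary. Let $(\mathcal F_t)$ be a filtration such that $Y_t$ is $\mathcal F_t$-measurable and $X_t$ is $\mathcal F_{t-1}$-measurable. For fixed $0<\theta<1$, Franke, Mwita and Wang (2013), henceforth FMW, study the model

$$Y_t=\mu(X_t)+Z_t,\qquad P(Z_t\le0\mid\mathcal F_{t-1})=\theta. \tag{1.1}$$

It covers quantile autoregressions with exogenous variables and nonparametric AR-ARCH processes. In financial applications $\mu(X_t)$ is a conditional value-at-risk.

FMW estimate $\mu$ by inverting a kernel estimate of the conditional distribution function. On a compact set, their Theorem 2.3 bounds the uniform error by

$$O\Big(h^2+\sqrt{\frac{s_n\log n}{nh^d}}\Big)\quad\text{a.s.} \tag{1.2}$$

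Here $h$ is the bandwidth, and $s_n\to\infty$ is chosen so that $(n/s_n)\alpha(s_n)^{2s_n/(3n)}$ stays bounded, where $\alpha(k)$ are the strong mixing coefficients. For (1.2) to tend to zero we need $n/s_n\ge\log n$ eventually, and this forces $\alpha(k)$ to decay faster than every power of $k$.

The factor $s_n$ is known to be avoidable if the pairs $(X_0,X_k)$ have bounded densities and $\alpha(k)=O(k^{-a})$ with $a$ large. See Hansen (2008) for kernel averages and Kong, Linton and Xia (2010), the closest work, for local polynomial quantile estimates. These papers give sufficient conditions. We determine the rates in model (1.1) for every $a>0$, with matching lower bounds and without joint densities. We do this both for the estimate of FMW and for the best possible estimate, and the two answers differ when $1<a<d+1$.

Section 2 treats the kernel estimate. Section 3 gives the minimax rate and compares the results with earlier work. All proofs are in the appendix.

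## 2 Uniform behaviour of the kernel quantile estimate

Given $V_1,\dots,V_n$, put $K_{x,h}(X)=K((x-X)/h)$ and

$$\widehat F_x(y)=\frac{\sum_{t=1}^nK_{x,h}(X_t)\mathbf 1\{Y_t\le y\}}{\sum_{t=1}^nK_{x,h}(X_t)},\qquad \widehat\mu_h(x)=\inf\{y:\widehat F_x(y)\ge\theta\}. \tag{2.1}$$

We set $\widehat\mu_h(x)=\infty$ if the denominator vanishes. Let $g$ be the density of $X_t$, and let $F_x$ and $f_x$ be the distribution function and density of $Y_t$ given $X_t=x$. Fix a compact set $G\subset\mathbf R^d$. We use the following assumptions.

**(A1)** $K$ is nonnegative, Lipschitz and supported in $[-1,1]^d$, with $\int K=1$ and $\int uK(u)\,du=0$. If $2a<d-1$, then $K$ is a product of univariate Lipschitz functions.

**(A2)** For some $L$, the following hold on the $1/L$-neighbourhood of $G$:

(i) $1/L\le g\le L$, and $g$ and $\mu$ are $L$-Lipschitz;

(ii) $F_x(\mu(x))=\theta$, and $1/L\le f_x(y)\le L$ for $|y-\mu(x)|\le1/L$;

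(iii) for each $x_0\in G$, the gradient of $x\mapsto F_x(\mu(x_0))$ is bounded by $L$ and $L$-Lipschitz within distance $1/L$ of $x_0$.

**(A3)** The strong mixing coefficients of $(V_t)$ satisfy $\alpha(k)\le Ak^{-a}$, $k\ge1$, for some $a,A>0$.

Assumption (A2) is a local version of the regularity conditions of FMW. Compact support is an additional restriction, as is the product form for small $a$. The bisquare kernel of their simulations satisfies (A1).

The effect of dependence is described by

$$\delta_n(h)=\frac{n^{-a/(a+1)}}{h^d}+\mathbf 1\{a>1\}\,\frac{h^{(a-d-1)/(2a)}}{\sqrt{nh^d}}. \tag{2.2}$$

**Theorem 2.1.** *Assume (1.1) and (A1)–(A3). There are positive constants $c_0$, $C$ and $\kappa=\kappa(a,d)$ with the following property. Put*

$$R_n(h)=h^2+\sqrt{\frac{\log n}{nh^d}}+\delta_n(h)(\log n)^\kappa .$$

*Almost surely, for all large $n$ and simultaneously for all $h$ with $R_n(h)\le c_0$,*

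$$\sup_{x\in G}|\widehat\mu_h(x)-\mu(x)|\le CR_n(h). \tag{2.3}$$

Since (2.3) is simultaneous in $h$, it also applies to data-driven bandwidths. Apart from logarithms, none of its terms can be reduced, even at one point and with normal marginal laws.

**Theorem 2.2.** *Let $a>0$ and $0\in G$, assume (A1), and let $h=h_n\to0$ be any deterministic sequence. There are a process satisfying (1.1), (A2), (A3) and a constant $c>0$ such that*

$$\limsup_{n\to\infty}P\Big(|\widehat\mu_h(0)-\mu(0)|\ge c\min\{1,\ h^2+(nh^d)^{-1/2}+\delta_n(h)\}\Big)>0 .$$

*For each $t$, the variables $X_t$ and $Z_t$ of this process are independent and normal, and $\mu(x)$ is one of $0$, $x_1$, $\sum_ix_i^2$. The constants $A,L$ depend only on $a,d,\theta,G$.*

Balancing $h^2$ against each of the other terms, all of which decrease in $h$, gives the following.

**Corollary 2.1.** *Under the assumptions of Theorem 2.1, let*

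$$e(a)=\min\Big\{\frac{2a}{(a+1)(d+2)},\ \frac{2a}{a(d+3)+d+1},\ \frac2{d+4}\Big\}.$$

*(i) For $h=n^{-e(a)/2}$ the uniform error is a.s. $O(n^{-e(a)})$ up to a power of $\log n$. No deterministic sequence $h_n\to0$ gives a larger exponent for all processes satisfying the assumptions.*

*(ii) If $a>d+1$ and $h=n^{-\gamma+o(1)}$ with $0<\gamma d<(a-1)/(a+1)$, then (1.2) holds with $s_n$ replaced by $1$. In particular, $h=(\log n/n)^{1/(d+4)}$ gives the rate $(\log n/n)^{2/(d+4)}$ a.s.*

The two terms of (2.2) have different origins. Under (A3), a set of probability $\pi$ may be visited only in runs of length about $\pi^{-1/a}$. The sample then contains about $n\pi^{1+1/a}$ such runs, so it can miss a set of probability

$$\varepsilon_n=n^{-a/(a+1)}.$$

Missing a strip around the graph of $\mu$ within one kernel window produces the first term. The second term comes from observations in the window with $Y_t$ between $\mu(X_t)$ and $\mu(x)$. Their probability is of order $h^{d+1}$, and (1.1) does not prevent them from clustering.

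Theorem 2.2 also shows that the asymptotic normality in Theorem 2.1 of FMW needs more than their condition $a>2$. For $d\ge2$, $2<a<d+1$ and $h=n^{-1/(d+4)}$, it provides a process with jointly normal $(X_t,Y_t)$ for which $\sqrt{nh^d}(\widehat\mu_h(0)-\mu(0))$ is not tight.

## 3 The optimal uniform rate

Now let $G=[0,1]^d$ and $s>0$. Write $\|m\|_s$ for the Hölder norm on $G$, based on derivatives up to order $\lceil s\rceil-1$. Let $\mathcal P$ be the class of stationary processes satisfying (1.1), (A3) and the following condition, with fixed $a,A,s,L$.

**(B1)** $\|\mu\|_s\le L$. For $x\in G$ we have $1/L\le g(x)\le L$, and $f_x(y)\ge1/L$ whenever $|y-\mu(x)|\le1/L$.

For a cube $Q$ put $N(Q)=\#\{t\le n:X_t\in Q\}$. Call a function $m$ *admissible* if

$$\Big|\sum_{t\le n:\,X_t\in Q}\big(\mathbf 1\{Y_t\le m(X_t)\}-\theta\big)\Big|\le\sqrt{(d+3)N(Q)\log n} \tag{3.1}$$

for every dyadic cube $Q\subset G$ of side at least $1/n$.

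Our estimate $\widetilde\mu$ is an admissible function of nearly minimal norm. To make the choice measurable, fix for each integer $j\ge1$ a sequence in $\{m:\|m\|_s\le j\}$ that is dense in this ball for the supremum norm. Take the smallest $j$ whose sequence contains an admissible function, and let $\widetilde\mu$ be the first such function. If there is none, put $\widetilde\mu=0$. The estimate uses $s$, but not $a$, $A$ or $L$. We make no claim about its computational cost.

Estimation under multiscale constraints on the residuals goes back to Nemirovski (1985) and Davies and Kovac (2001). Dümbgen and Kovac (2009) use residual signs in this way for quantiles.

**Theorem 3.1.** *Let $a,A,s>0$ and*

$$\psi_n=\Big(\frac{\log n}n\Big)^{s/(2s+d)}+n^{-as/((a+1)(s+d))}.$$

*(i) There is a constant $C$ such that, for all large $M$,*

$$\limsup_{n\to\infty}\ \sup_{P\in\mathcal P}P\Big(\sup_G|\widetilde\mu-\mu|\ge M\psi_n\Big)\le CM^{-1/2}.$$

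*If $a>1+d/s$, then also $\sup_G|\widetilde\mu-\mu|=O(\psi_n)$ a.s. for every process in $\mathcal P$.*

*(ii) If $L$ exceeds a constant depending on $d$ and $\theta$, there is $c>0$ such that*

$$\liminf_{n\to\infty}\ \inf_{\mu_n^*}\ \sup_{P\in\mathcal P}P\Big(\sup_G|\mu_n^*-\mu|\ge c\psi_n\Big)\ge\frac14 ,$$

*where the infimum runs over all estimates based on $V_1,\dots,V_n$.*

Thus the rate of Stone (1982) for independent data is attainable if and only if $a\ge1+d/s$, including the boundary case.

For $s=2$ and large $A,L$, the processes used in both of our lower bounds satisfy (A2) as well as (B1). On the class defined by both conditions, the exponents of $1/n$ are therefore as follows.

| Mixing exponent | Kernel estimate, best deterministic $h$ | Minimax |
|---|---|---|
| $0<a\le1$ | $\frac{2a}{(a+1)(d+2)}$ | $\frac{2a}{(a+1)(d+2)}$ |
| $1<a<1+d/2$ | $\frac{2a}{a(d+3)+d+1}$ | $\frac{2a}{(a+1)(d+2)}$ |
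| $1+d/2\le a<d+1$ | $\frac{2a}{a(d+3)+d+1}$ | $\frac2{d+4}$ |
| $a\ge d+1$ | $\frac2{d+4}$ | $\frac2{d+4}$ |

For comparison, at the bandwidth of Corollary 2.1(ii) the almost sure bound of Hansen (2008) for bounded summands requires $a>5d/2+3$. The sufficient exponent which Kong, Linton and Xia (2010) give for their Bahadur representation grows quadratically in $d$ for the local linear fit. Both papers assume joint densities, but neither conditions on the whole past as (1.1) does, so their assumptions and ours are not nested.

Chen and Christensen (2015) obtain Stone's rate for series least squares with martingale difference errors and sufficiently fast $\beta$-mixing. Luo and Zhou (2026) treat sieve M-estimates under functional dependence conditions. Uniformity in the bandwidth for independent data is due to Einmahl and Mason (2005). The idea that martingale errors leave mainly a one-sided bound on the design to be proved appears, for example, in Ziemann and Tu (2022).

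## A Appendix

Throughout, $c$ and $C$ are positive constants that may change from line to line, and $|\cdot|_2$ is the Euclidean norm. We write

$$\ell=\log n,\qquad \tau=\frac{(a-1)_+}{2a}<\frac12,\qquad N=nh^d,\qquad w=\frac{\varepsilon_n}{h^d}.$$

Then $n\varepsilon_n=Nw$ and $\delta_n(h)\asymp w\{1+(h/w)^\tau\}$. Centered sums are denoted by $S_m(\phi)=\sum_{t=1}^m\{\phi(V_t)-E\phi(V_t)\}$.

### A.1 Inequalities for mixing sequences

We use two known facts. First, put $\xi_t=\mathbf 1\{Z_t\le0\}-\theta$ and let $b_t$ be bounded and $\mathcal F_{t-1}$-measurable. By (1.1) and Hoeffding's lemma, $\exp(\lambda\sum b_t\xi_t-\lambda^2\sum b_t^2/8)$ is a supermartingale. Hence, for $v,z>0$,

$$P\Big(\Big|\sum_{t=1}^nb_t\xi_t\Big|>\sqrt{vz},\ \sum_{t=1}^nb_t^2\le v\Big)\le2e^{-2z}. \tag{A.1}$$

Second, let $\zeta,\zeta'$ be random vectors in $\mathbf R^m$ that are functions of $(V_t)_{t\le0}$ and $(V_t)_{t\ge k}$ respectively, with $|\zeta|_2\le D$ and $|\zeta'|_2\le D'$. Then

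$$|E\langle\zeta,\zeta'\rangle-\langle E\zeta,E\zeta'\rangle|\le CDD'\alpha(k) \tag{A.2}$$

with an absolute constant $C$ (Dehling and Philipp, 1982). This is Grothendieck's inequality applied to the scalar covariance bound.

Because (A.2) does not involve $m$, the mixing error need only be paid once for a whole family of sums.

**Lemma A.1.** *Take $I$ successive blocks of times, separated by gaps of length at least $q$. Let $\Lambda_i\in(0,\infty)^m$ be a function of the observations in block $i$, with $E\Lambda_{ij}=1$ and $|\Lambda_i-\mathbf 1|_2\le D$. If $\omega_j\ge0$ and $\sum_j\omega_j\le1$, then for $z>0$*

$$P\Big(\max_{k\le I}\max_{j\le m}\ \omega_j\prod_{i\le k}\Lambda_{ij}>e^z\Big)\le e^{-z}+CDI\alpha(q).$$

**Proof:** Let $\Xi_k=\sum_j\omega_j\prod_{i\le k}\Lambda_{ij}$, and let $\sigma$ be the first $k$ with $\Xi_k>e^z$. Define the vector $\zeta_k$ by

$$\zeta_{kj}=\mathbf 1\{\sigma\ge k\}\,\omega_j\prod_{i<k}\Lambda_{ij}.$$

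It depends only on the blocks before the $k$-th, and $|\zeta_k|_2\le\sum_j\zeta_{kj}\le e^z$. By (A.2),

$$e^zP(\sigma\le I)\le E\,\Xi_{\sigma\wedge I}=\Xi_0+\sum_{k\le I}E\langle\zeta_k,\Lambda_k-\mathbf 1\rangle\le1+CIDe^z\alpha(q).\qquad\square$$

The next lemma is a version, for families of functions, of the Fuk–Nagaev inequality of Rio (2017, Theorem 6.2).

**Lemma A.2.** *Assume (A3) and fix $c_1>0$. Let $n^{-c_1}\le b\le1$, and let $\mathcal G$ be a family of at most $n^{c_1}$ functions with*

$$|\phi|\le b,\qquad P(\phi(V_0)\ne0)\le\pi,\qquad\sum_{\phi\in\mathcal G}\phi^2\le\ell^{c_1}b^{-2a}.$$

*There is $c_2=c_2(c_1)$ such that, for $n\ge n_0(a,A,c_1)$, with probability at least $1-C\ell^{-5}$,*

$$\max_{m\le n}\max_{\phi\in\mathcal G}|S_m(\phi)|\le\ell^{c_2}\,n\varepsilon_n\{1+(\pi/\varepsilon_n)^\tau\}.$$

**Proof:** Cut time into blocks of length $q=\lceil n\varepsilon_n\ell^{c_1+5}/b\rceil$. An incomplete block contributes at most $2qb$ to $S_m(\phi)$. Let $T_{i\phi}$ be the sum of $\phi(V_t)$ over block $i$. Then $\operatorname{var}T_{i\phi}\le qv$, where

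$$v=Cb^2\sum_{k=0}^{q-1}\min\{\pi,(1+k)^{-a}\}.$$

For $|\lambda|\le1/(2qb)$ put $\Lambda_{i\phi}=e^{\lambda T_{i\phi}}/Ee^{\lambda T_{i\phi}}$. We have $|\lambda T_{i\phi}|\le1/2$ and $|T_i|_2\le q\ell^{c_1/2}b^{-a}$, so

$$|\Lambda_i-\mathbf 1|_2\le C\ell^{c_1/2}b^{-a-1}.$$

Since $e^u\le1+u+u^2$ for $|u|\le1$, we also have $\log Ee^{\lambda T_{i\phi}}\le\lambda ET_{i\phi}+\lambda^2qv$.

Apply Lemma A.1 with equal weights, $z=\ell$ and $\lambda=\pm\min\{\sqrt{\ell/(nv)},1/(2qb)\}$, to the odd and the even blocks separately. The exceptional probability is at most

$$4/n+C\ell^{c_1/2}n(qb)^{-a-1}\le C\ell^{-5}.$$

Outside the exceptional event, all $|S_m(\phi)|$ are at most

$$C\big(\ell/|\lambda|+|\lambda|nv+qb\big)\le C\big(\sqrt{nv\ell}+qb\ell\big).$$

If $a>1$, then $nv\le Cn\pi^{1-1/a}=C(n\varepsilon_n)^2(\pi/\varepsilon_n)^{2\tau}$. If $a\le1$, then $nv\le Cnb^2q^{1-a}\ell\le C(qb)^2\ell$, because $n\le q^{a+1}$. As $qb\le2n\varepsilon_n\ell^{c_1+5}$, the claim follows. $\square$

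For the exact minimax rate we need a lower bound on counts that loses no logarithm. It rests on the fact that only few of a family of disjoint sets can be visited mainly in long runs.

**Lemma A.3.** *Assume (A3). Let $B_1,\dots,B_m$ be disjoint sets with $P(V_0\in B_j)=\pi=M\varepsilon_n$ for all $j$. Then, with $C$ depending only on $a$ and $A$,*

$$P\Big(\min_{j\le m}\#\{t\le n:V_t\in B_j\}<n\pi/16\Big)\le CM^{-1/2}.$$

**Proof:** We may assume that $M$ is large. Put $\beta=1/(a+1)$ and $q=\lceil\sqrt M\,n^\beta\rceil$. Then

$$q\le2n\pi/\sqrt M\le n/4,\qquad\pi q^a\ge1,\qquad nq^{-a-1}\le M^{-1/2}.$$

Let $T_j$ be the number of visits to $B_j$ in a block of length $q$. Number the sets so that $\operatorname{var}T_j$ is nonincreasing. The vector of indicators of $B_1,\dots,B_j$ has Euclidean norm at most $1$. Hence (A.2) gives, for $k\ge0$,

$$\sum_{i\le j}\operatorname{cov}\big(\mathbf 1_{B_i}(V_0),\mathbf 1_{B_i}(V_k)\big)\le\min\{j\pi,C(1+k)^{-a}\}\le C(j\pi)^{1-\beta}(1+k)^{-a\beta}.$$

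Summing over the lags, and using $a\beta<1$ and $\pi q^a\ge1$, we get

$$j\operatorname{var}T_j\le\sum_{i\le j}\operatorname{var}T_i\le C(j\pi)^{1-\beta}q^{2-a\beta}\le Cq^2\pi j^{1-\beta}.$$

Moreover $(ET_j)^2=q^2\pi^2\le q^2\pi/j$. So $ET_j^2\le C_1q^2\pi j^{-\beta}$ for some $C_1\ge1$.

Put $b_j=C_1qj^{-\beta}$ and $T_j'=\min(T_j,b_j)$. From $(T-b)_+\le T^2/(4b)$ we obtain $ET_j'\ge3q\pi/4$. With $\lambda_j=j^{\beta/2}/(C_1q)$,

$$\sum_j(\lambda_jT_j')^2\le\sum_j\lambda_j^2b_jT_j=\frac1{C_1q}\sum_jT_j\le1 .$$

In particular $\lambda_jT_j'\le1$. Since $e^{-u}\le1-u/2$ on $[0,1]$, it follows that

$$e^{-1}\le Ee^{-\lambda_jT_j'}\le e^{-3\lambda_jq\pi/8}.$$

The vector with coordinates $e^{-\lambda_jT_j'}/Ee^{-\lambda_jT_j'}$ therefore lies within distance $2e$ of $\mathbf 1$.

Apply Lemma A.1 to these vectors on the complete odd blocks, whose number lies between $n/(4q)$ and $n/q$. Take $\omega_j=1/(2j^2)$ and $z=\log M$. Outside an event of probability $CM^{-1/2}$, every $B_j$ is visited at least

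$$\frac3{32}n\pi-\frac{\log M+\log(2j^2)}{\lambda_j}\ \ge\ \frac3{32}n\pi-Cq\log M\ \ge\ \frac{n\pi}{16}$$

times. $\square$

### A.2 The upper bound for the kernel estimate

Define

$$H_n(x,h,y)=\sum_{t=1}^nK_{x,h}(X_t)\big(\mathbf 1\{Y_t\le y\}-\theta\big),\qquad \chi_y(X,Y)=\mathbf 1\{Y\le y\}-\mathbf 1\{Y\le\mu(X)\}.$$

If the denominator in (2.1) is positive, then $\widehat\mu_h(x)\le y$ exactly when $H_n(x,h,y)\ge0$. By (1.1),

$$H_n(x,h,y)=EH_n(x,h,y)+\sum_{t=1}^nK_{x,h}(X_t)\xi_t+S_n(K_{x,h}\chi_y). \tag{A.3}$$

**Lemma A.4.** *Assume (A1)–(A3). There are $\rho_*>0$ and $c_3=c_3(a,d)$ such that, almost surely for all large $n$,*

$$|S_n(K_{x,h}\chi_y)|\le\ell^{c_3}Nw\{1+(\rho/w)^\tau\}, \tag{A.4}$$

$$\sum_{t=1}^nK_{x,h}(X_t)^2\le CN+\ell^{c_3}N(w+w^{1-\tau}), \tag{A.5}$$

*for all $x\in G$, $1/n\le h\le\rho\le\rho_*$ and $|y-\mu(x)|\le\rho$.*

**Proof:** Let $n=2^k$, and fix powers of two $h_0\le\rho_0$ in $[1/n,2\rho_*]$. We prove the bounds for all partial sums up to time $n$, all $h\in[h_0/2,h_0]$ and $\rho=\rho_0$, outside an event of probability $C\ell^{-4}$. There are $O(\ell^2)$ pairs $(h_0,\rho_0)$ and $\sum k^{-2}<\infty$, so the Borel–Cantelli lemma then gives the assertion.

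Cover $G$ by the cubes $Q$ of a grid of side $h_0$ that meet $G$. Let $Q^*$ be the concentric cube of side $3h_0$. Since $\mu$ is Lipschitz, there is an interval $J_Q$ of length $C\rho_0$, open at its left endpoint $y_Q$, which contains $\mu(Q^*)$ and all values $y$ relevant for $x\in Q\cap G$. For small $\rho_*$, (A2) gives

$$P(V_0\in Q^*\times J_Q)\le\pi:=Ch_0^d\rho_0 .$$

Let $\Psi_Q$ consist of the function $\mathbf 1\{X\in Q^*,\,y_Q<Y\le\mu(X)\}$ and the functions $\mathbf 1\{X\in Q^*,\,Y\in J\}$, where $J$ runs through the dyadic subintervals of $J_Q$ of depth at most $k$. Then $\sum_Q\sum_{\phi\in\Psi_Q}\phi\le C\ell$. For $X\in Q^*$,

$$\chi_y=\mathbf 1\{y_Q<Y\le y\}-\mathbf 1\{y_Q<Y\le\mu(X)\}.$$

If $y$ is an endpoint of an interval of depth $k$, this is a signed sum of $O(\ell)$ members of $\Psi_Q$. Other values of $y$ cost an additional $O(1)$, because $K_{x,h}\chi_y$ is monotone in $y$ and its mean changes by $O(1/n)$ between neighbouring endpoints. It thus suffices to bound $S_m(K_{x,h}\phi)$ for $x\in Q$ and $\phi\in\Psi_Q$.

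*Case $2a\ge d-1$.* For $0\le l\le k$, take a net of $Q\times[h_0/2,h_0]$ with mesh $2^{-l}h_0$ and at most $C2^{l(d+1)}$ points. For a point $z$ of level $l\ge1$, let $z'$ be a nearest point of level $l-1$. At level $0$ put $K_{z'}=0$.

The functions $(K_z-K_{z'})\phi$ of level $l$ are bounded by $C2^{-l}$. The sum of their squares over $Q$, $z$ and $\phi$ is at most $C\ell2^{l(d-1)}\le C\ell2^{2al}$. After division by a constant, Lemma A.2 applies to each level with $b=2^{-l}$. We add the bounds over the $k+1$ levels. Replacing $(x,h)$ by a nearest point of level $k$ changes $S_m$ by $O(1)$. This proves (A.4).

*Case $2a<d-1$.* Now $K(u)=\prod_iK_i(u_i)$, so

$$K_{x,h}(X)=\int\mathbf 1\{X\le v\}\prod_ih^{-1}K_i'\Big(\frac{x_i-v_i}h\Big)\,dv ,$$

where $X\le v$ is meant coordinatewise. The product has bounded $L^1$-norm, so it suffices to bound $S_m(\mathbf 1\{X\le v\}\phi)$ uniformly in $v$.

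Apply Lemma A.2 with $b=1$ to the functions $\mathbf 1\{X\in B\}\phi$, where $B$ is a product of dyadic subintervals of the sides of $Q^*$, each of depth at most $k$. Their squares sum to at most $C\ell^{d+1}$. For $v$ on the finest grid, $\{X\in Q^*:X\le v\}$ is a disjoint union of $O(\ell^d)$ such boxes. Other values of $v$ cost $O(1)$ by monotonicity. This proves (A.4) in the second case.

Finally, $K_{x,h}^2\le C\mathbf 1_{Q^*}$ for $x\in Q$. Lemma A.2, applied to the functions $\mathbf 1_{Q^*}$ with $\pi=Ch_0^d$, gives (A.5). $\square$

**Proof of Theorem 2.1:** Take $\kappa=2c_3+2$ and $c_0\le1$. If $R_n(h)\le c_0$, then $1/n\le h\le\sqrt{c_0}$ and $w\le\ell^{-\kappa}$. For small $c_0$, (A.5) therefore gives $\sum_tK_{x,h}(X_t)^2\le CN$.

Apply (A.1), with $v=CN$ and $z$ a large multiple of $\ell$, on a net of mesh $n^{-2}$ in the set of permitted pairs $(x,h)$. The sum in (A.1) is $Cn^2$-Lipschitz in $(x,h)$. By the Borel–Cantelli lemma, almost surely for large $n$ and uniformly in $(x,h)$,

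$$\Big|\sum_tK_{x,h}(X_t)\xi_t\Big|\le C\sqrt{N\ell}. \tag{A.6}$$

Put $r=C_2R_n(h)$ with $C_2\ge1$, and $\rho=h+r$. We choose $C_2$ below, and then $c_0$ so small that $\rho\le\rho_*$ and (A2)(ii) applies throughout the window. Since $w\le r\ell^{-\kappa}$ and $\tau<1/2$, (A.4) gives, for $y=\mu(x)\pm r$,

$$N^{-1}|S_n(K_{x,h}\chi_y)|\le C\ell^{c_3}\{\delta_n(h)+w^{1-\tau}r^\tau\}\le Cr/\ell. \tag{A.7}$$

The mean in (A.3) is

$$EH_n(x,h,y)=N\int K(u)\,g(x-hu)\{F_{x-hu}(y)-\theta\}\,du .$$

At $y=\mu(x)$ it is $O(Nh^2)$, by (A2)(i), (iii) and $\int uK=0$. By (A2)(ii), it follows that $\pm EH_n(x,h,\mu(x)\pm r)\ge N(r/L^2-Ch^2)$. Together with (A.3), (A.6) and (A.7),

$$\pm N^{-1}H_n(x,h,\mu(x)\pm r)\ge r/L^2-Ch^2-C\sqrt{\ell/N}-Cr/\ell>0$$

if $C_2$ and $n$ are large. Hence the denominator in (2.1) is positive, and $|\widehat\mu_h(x)-\mu(x)|\le r$. $\square$

### A.3 The lower bound for the kernel estimate

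We use a Markov chain with long holding times, of the type in Doukhan, Massart and Rio (1994). Let $\Pi$ be the product of $N(0,I_d)$ and the uniform law on $(0,1)$. Given a function $0<p\le1$ on $\mathbf R^d\times(0,1)$, put $\bar p=\int p\,d\Pi$ and $d\nu=p\,d\Pi/\bar p$.

At each step, the chain $W_t=(X_t,U_t)$ is redrawn from $\nu$ with probability $p(W_{t-1})$, and otherwise stays where it is. The law $\Pi$ is invariant, and we take the stationary version.

Independently of the chain, let $\eta_t$ be i.i.d., equal to $-\theta$ with probability $\theta$ and to $1-\theta$ otherwise. With $\Phi$ the standard normal distribution function, put

$$Z_t=\Phi^{-1}(\theta+\eta_tU_t)-\Phi^{-1}(\theta),\qquad Y_t=\mu(X_t)+Z_t .$$

Since $\theta+\eta_tU_t$ is uniform, $Z_t$ is normal and independent of $X_t$. So (A2) holds for smooth $\mu$. The sign of $Z_t$ is that of $\eta_t$, so (1.1) holds with $\mathcal F_t=\sigma(W_{u+1},\eta_u:u\le t)$. We always have $|Z_t|\ge cU_t$, and $|Z_t|\le CU_t$ if $U_t\le1/2$.

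**Lemma A.5.** *If $\Pi(p<u)\le2u^a$ for all $u>0$, then this process satisfies (A3) with $A$ depending only on $a$.*

**Proof:** We follow the method of Liggett (1991). The transition operator is $T\phi=(1-p)\phi+p\,\nu(\phi)$. It is a self-adjoint, nonnegative definite contraction on $L^2(\Pi)$, and

$$\langle\phi,(1-T)\phi\rangle=\int p\,(\phi-\nu(\phi))^2\,d\Pi .$$

For $|\phi|\le1$, splitting according to whether $p\ge u$ gives

$$\operatorname{var}_\Pi\phi\le\int(\phi-\nu(\phi))^2d\Pi\le u^{-1}\langle\phi,(1-T)\phi\rangle+8u^a.$$

Let $v_k=\operatorname{var}_\Pi T^k\phi$. Since $1-T^2\ge1-T$, we get $v_k-v_{k+1}\ge u(v_k-8u^a)$. The choice $u=(v_k/16)^{1/a}$ gives $v_k-v_{k+1}\ge cv_k^{1+1/a}$, and hence $v_k\le Ck^{-a}$.

By the Markov property and the independence of the $\eta_t$, the covariance of two events separated by lag $k$ equals $\operatorname{cov}_\Pi(\phi,T^k\phi')$ for some $\phi,\phi'$ with values in $[0,1]$. This equals $\operatorname{cov}_\Pi(T^{\lfloor k/2\rfloor}\phi,T^{\lceil k/2\rceil}\phi')$, which is $O(k^{-a})$ by the Cauchy–Schwarz inequality. $\square$

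Suppose that $B_n$ are sets with $0<\pi_n=\Pi(B_n)\to0$. Pass to a subsequence along which $\pi_n$ decreases by a factor of at least $4$ at each step. Almost every point lies in only finitely many of these sets. Put $p=\pi_n^{1/a}$ at a point if $B_n$ is the last set containing it, and $p=1$ if there is no such set.

Then Lemma A.5 applies. Moreover, $p\le\pi_n^{1/a}$ almost everywhere on $B_n$, with equality on a subset $B_n'$ of measure at least $2\pi_n/3$. We call this the chain *built on* $(B_n)$.

**Proof of Theorem 2.2:** We may pass to subsequences. If $w\not\to0$, part (b) below gives the result. Otherwise $N\to\infty$, and we may assume that one of $h^2+N^{-1/2}$, $w$ and $w(h/w)^\tau$ is always the largest. The last needs separate treatment only if $a>1$ and $h/w\to\infty$.

*(a) The term $h^2+N^{-1/2}$.* Take $p\equiv1$, so that the data are independent, and $\mu(x)=|x|_2^2$. Put $m_2=\int|u|_2^2K(u)\,du$ and $y=m_2h^2/2+N^{-1/2}$. Then

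$$EH_n(0,h,y)=Ng(0)f_0(0)\{y-m_2h^2+o(y)\}\le C\sqrt N,\qquad\operatorname{var}H_n(0,h,y)\asymp N.$$

The summands are bounded. By the central limit theorem, $H_n(0,h,y)<0$ with probability bounded away from zero, and then $\widehat\mu_h(0)>y$.

*(b) The term $w'=\min(1,w)$.* Take $\mu=0$ and the chain built on $B_n=[-h,h]^d\times(0,\lambda w')$, where $\lambda>0$ is small. Then $\pi_n\le C\lambda\varepsilon_n$. The probability of a visit to $B_n$ at times $1,\dots,n$ is at most

$$\pi_n+n\int_{B_n}p\,d\Pi\le\pi_n+n\pi_n^{1+1/a}\le\frac12 .$$

If there is no visit, every $Y_t$ with positive kernel weight satisfies $|Y_t|\ge cw'$. The estimate $\widehat\mu_h(0)$ is one of these values or is infinite.

*(c) The term $\delta=w(h/w)^\tau$, when $a>1$ and $h/w\to\infty$.* Take $\mu(x)=x_1$. By (A1) there are $c_4>0$ and a cube $\Gamma$ on which $K(-v)\ge c_4$ and $v_1\ge c_4$. Build the chain on

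$$B_n=\big(h\Gamma\cup(-h\Gamma)\big)\times(0,c_5h),$$

with $c_5$ so small that $|Z_t|<c_4h$ whenever $W_t\in B_n$. Then $\pi_n\asymp h^{d+1}$, and both $\Pi$ and $p$ are invariant under $x\mapsto-x$. Write $H(y)=H_n(0,h,y)$.

The stretches between successive redrawings are i.i.d. cycles of mean length $1/\bar p$. Call a cycle *good* if its state lies in $B_n'$ and its length is at least $q=\pi_n^{-1/a}$. A cycle is good with probability at least $c\pi_n^{1+1/a}/\bar p$. With probability tending to one, the sample contains the first $\lfloor n\bar p/2\rfloor$ complete cycles. By Chebyshev's inequality it therefore contains, with probability tending to one, at least

$$m=\lfloor cn\pi_n^{1+1/a}\rfloor\asymp(h/w)^{1+1/a}\to\infty$$

good cycles.

Condition on all $\eta_t$, all cycle lengths, and all states up to the reflection $x\mapsto-x$. The reflections are then independent fair signs $\epsilon_i$, and $H(0)=b_0+\sum_i\epsilon_ib_i$ with fixed coefficients. A good cycle contributes at most $-\theta c_4q$ if $x\in h\Gamma$, and at least $0$ if $x\in-h\Gamma$. Hence $|b_i|\ge cq$ for every good cycle.

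The Littlewood–Offord inequality of Erdős (1945) implies the following. If $m$ coefficients have modulus at least $b$, then $\sum\epsilon_ib_i$ falls in a given interval $J$ with probability at most $(1+|J|/b)m^{-1/2}$. Here $q\sqrt m\asymp(n\pi_n^{1-1/a})^{1/2}\asymp N\delta$, so for fixed $\lambda>0$

$$P\big(|H(0)|\le\sqrt\lambda\,N\delta\big)\le C\sqrt\lambda+o(1).$$

If $|\widehat\mu_h(0)|<\lambda\delta$, then $H(-\lambda\delta)<0\le H(\lambda\delta)$. By monotonicity, $|H(0)|\le H(\lambda\delta)-H(-\lambda\delta)$. This difference is nonnegative and has mean at most $C\lambda N\delta$. Markov's inequality now yields

$$P\big(|\widehat\mu_h(0)|<\lambda\delta\big)\le C\sqrt\lambda+o(1),$$

and a small $\lambda$ completes the proof. $\square$

### A.4 The minimax rate

**Proof of Theorem 3.1(i):** There are at most $2n^d$ cubes in (3.1). Apply (A.1) to each of them with $v=1,\dots,n$ and $z=(d+3)\ell$. This shows that $\mu$ is admissible with probability at least $1-4n^{-2}$.

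For small $\lambda>0$, every function within $\lambda/2$ of $\mu+\lambda$ gives the same indicators in (3.1) as $\mu$. So if $\mu$ is admissible, then $\widetilde\mu$ is admissible and $\|\widetilde\mu\|_s\le L+2$. In that case $\Delta=\widetilde\mu-\mu$ satisfies $\|\Delta\|_s\le2L+2$.

Put $r=M\psi_n$, and let $h$ be the largest power of two not exceeding $c_6r^{1/s}$, with $c_6=c_6(s,d,L)$ small. For large $n$ we have $1/n\le h\le1$. Suppose that $\sup_G|\Delta|\ge r$, and let $Q$ be a dyadic cube of side $h$ containing a maximizer of $|\Delta|$. Then $\Delta$ has constant sign on $Q$, and $|\Delta|\ge r/2$ there. For $s\le1$ this is the Hölder condition. For $s>1$ it follows from the interpolation inequality

$$\|\nabla\Delta\|_\infty\le C\|\Delta\|_\infty^{1-1/s}\|\Delta\|_s^{1/s}.$$

Subtract the sums in (3.1) for $\widetilde\mu$ and $\mu$. It follows that one of the sets

$$\{X\in Q,\ 0<Y-\mu(X)\le r/2\},\qquad\{X\in Q,\ -r/2<Y-\mu(X)\le0\} \tag{A.8}$$

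contains at most $2\sqrt{(d+3)N(Q)\ell}$ observations.

As $Q$ runs through all dyadic cubes of side $h$, the sets (A.8) are deterministic and disjoint. By (B1), each has probability at least $\pi=ch^dr\ge cM\varepsilon_n$. The law of $V_0$ has no atoms, so we may shrink them to probability exactly $\pi$. By Lemma A.3, all of them contain at least $n\pi/16$ observations, outside an event of probability $CM^{-1/2}$.

Moreover, $h^d/\varepsilon_n\ge c\,\varepsilon_n^{-s/(s+d)}$ grows like a power of $n$. Lemma A.2 therefore gives $N(Q)\le Cnh^d$ for all these cubes, outside an event of probability $C\ell^{-5}$.

Outside the three exceptional events, $\sup_G|\Delta|\ge r$ thus implies $cnh^dr\le C\sqrt{nh^d\ell}$, that is, $r^{2+d/s}\le C\ell/n$. This is false for large $M$. All constants are uniform over $\mathcal P$, which proves the first claim.

Now let $a>1+d/s$, so that $\pi/\varepsilon_n$ grows like a power of $n$. For $2^k<n\le2^{k+1}$ take $r=M\psi_{2^k}$. Use the lower bounds on counts at time $2^k$ and the upper bounds at time $2^{k+1}$. Their exceptional probabilities are summable in $k$, and $\sum n^{-2}<\infty$. The Borel–Cantelli lemma gives the almost sure claim. $\square$

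**Proof of Theorem 3.1(ii):** We treat the two terms of $\psi_n$ separately. In all processes below, $X_t$ is $N(0,I_d)$, and $Z_t$ is independent of $X_t$ with the $N(-\Phi^{-1}(\theta),1)$ density $f$. A *bump* on a cube $Q\subset G$ of side $h$ is a rescaled copy of a fixed smooth nonnegative function, supported in $Q$, with height $r=ch^s$. For small $c$, its Hölder norm is at most $1$.

*First term.* This is the classical bound of Stone (1982). Take independent data and $m\asymp h^{-d}$ bumps on disjoint cubes, with $h=\lambda(\ell/n)^{1/(2s+d)}$. The pairwise Kullback–Leibler divergences of the samples are at most $Cnr^2h^d\le\frac14\log m$ for small $\lambda$. By Fano's inequality, for large $n$ every estimate errs by at least $r/2$ with probability at least $1/2$ for one of the bumps.

*Second term.* We hide the difference between two hypotheses in a rarely visited state. The device resembles the lower bounds for contamination models in Chen, Gao and Ren (2018), but here it has to preserve (1.1).

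Let $h=\lambda\varepsilon_n^{1/(s+d)}$. Let $\mu_0=0$, and let $\mu_1$ be a bump on a cube $Q$ of side $h$. Denote the corresponding laws of $V_t$ by $\Pi_0$ and $\Pi_1$.

The function $f_*(y)=\inf_{0\le u\le r}f(y-u)$ satisfies $\int(f-f_*)\le r\int|f'|\le r$, and $\int_0^rf\le r$. With $C_3=2/\min(\theta,1-\theta)$, we can therefore choose $0\le\tilde f\le f_*$, vanishing on $[0,r]$, such that

$$\int_{-\infty}^0\tilde f=\theta(1-C_3r),\qquad\int_r^\infty\tilde f=(1-\theta)(1-C_3r).$$

Let $\Pi_*$ be the measure with density $g(x)\tilde f(y)$ for $x\in Q$ and $g(x)f(y)$ for $x\notin Q$. Then $\Pi_*\le\Pi_i$ for $i=0,1$. Its total mass is $1-\pi$, where

$$\pi=C_3r\,P(X_0\in Q)\le C\lambda^{s+d}\varepsilon_n .$$

Because $0\le\mu_i\le r$, we have $P(Y\le\mu_i(X)\mid X)=\theta$ under $\Pi_*/(1-\pi)$ for both $i$. The same identity holds under $\Pi_i$, and hence under $(\Pi_i-\Pi_*)/\pi$.

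Let $J_t\in\{0,1\}$ be a stationary chain which, at each step, is redrawn from the Bernoulli($\pi$) law with probability $p_0=a(\pi/A)^{1/a}$. Given this chain, draw the $V_t$ independently: from $\Pi_*/(1-\pi)$ if $J_t=0$, and from $(\Pi_i-\Pi_*)/\pi$ if $J_t=1$. The marginal law is $\Pi_i$, and (1.1) holds with $\mathcal F_t=\sigma(J_{u+1},X_{u+1},Y_u:u\le t)$. Furthermore,

$$\alpha(k)\le\operatorname{cov}(J_0,J_k)\le\pi e^{-p_0k}\le\pi\Big(\frac a{p_0k}\Big)^a=Ak^{-a}.$$

Both processes therefore belong to $\mathcal P$.

For small $\lambda$ and large $n$, the event $J_1=\dots=J_n=0$ has probability at least $1-\pi-np_0\pi\ge1/2$. Given this event, the sample has the same law under both hypotheses. Since $\sup_G|\mu_1-\mu_0|=r$, every estimate errs by at least $r/2\asymp\varepsilon_n^{s/(s+d)}$ with probability at least $1/4$ under one of them. $\square$
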